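# A Square-Root Law for POMDPs with Stage Duration

Claude

*Autonomous unpublished manuscript*

## Abstract

Novikov (2026) showed that, in a finite partially observable Markov decision process (POMDP) with deterministic signals, every strategy can be mimicked at a longer stage duration. We determine how far this can be reversed. Let $V_\lambda(h)$ be the value with discount rate $\lambda$ and stage duration $h$, and let $V_\lambda(0)$ be its continuous-time limit. For payoffs in $[0,1]$ and a fixed number $m\ge2$ of actions, the worst case of $|V_\lambda(h)-V_\lambda(0)|$ over all such POMDPs is of exact order $\min\{1,h\sqrt{\log(2/\lambda)/\lambda}\}$. Over state-blind POMDPs, it is of exact order $\min\{1,h/\sqrt\lambda\}$. We also find the dependence on $m$. Finally, we construct a state-blind POMDP with five states in which the limits $h\to0$ and $\lambda\to0$ do not commute. As both parameters vanish, the continuous-time approximation is valid for every state-blind POMDP if and only if $h=o(\sqrt\lambda)$.

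**Note:** The symbol $\triangle$ closes definitions and examples.

## 1 Introduction

**Partially observable Markov decision processes (POMDPs)** go back to Drake (1962). A decision maker controls a finite Markov chain but sees only a signal about its state. Here the signal is always a deterministic function of the current state. If it is constant, the POMDP is *state-blind*.

**Stage duration** was introduced by Neyman (2013) for stochastic games. From a model $G_1$, one obtains $G_h$ by multiplying the discount rate and the probabilities of changing state by $h$. Write $V_\lambda(h)$ for its value, and put
$$V_\lambda(0)=\lim_{h\to0}V_\lambda(h),\qquad V(h)=\lim_{\lambda\to0}V_\lambda(h).$$
The closest earlier results are the following.

1. For a fully observed state, the dependence on $h$ is explicit and the two limits commute (Neyman, 2013; Sorin and Vigeral, 2016).
2. For state-blind games and a fixed $\lambda$, the limit $V_\lambda(0)$ is characterized by Sorin (2018) and Novikov (2024b).
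3. An example of Vigeral, given in Novikov (2024a, §3.2), shows that $\lim_{\lambda\to0}V_\lambda(0)$ can differ from $V(1)$.
4. For POMDPs, Novikov (2026) proves that any strategy in $G_{h'}$ can be mimicked in $G_h$ when $h'<h$, so that $V$ is nondecreasing. He leaves undecided whether
$$\lim_{\lambda\to0}\lim_{h\to0}V_\lambda(h)=\lim_{h\to0}\lim_{\lambda\to0}V_\lambda(h).\tag{1}$$

Our **main goal** is to find for how long a strategy in $G_h$ can be mimicked at a *shorter* stage duration. A direct coupling fails with probability of order $h$ per unit of time. It therefore works for a time of order $1/h$ and gives $|V_\lambda(h)-V_\lambda(0)|=O(h/\lambda)$. For a fixed number of actions, we show that the correct time is $1/h^2$ in the state-blind case, and that signals shorten it by exactly one logarithmic factor.

1. Theorem 1 constructs the mimicking strategy.
2. Theorem 2 gives the worst case of $|V_\lambda(h)-V_\lambda(0)|$ up to absolute constants, jointly in $\lambda$, $h$ and the number of actions. The POMDPs in its lower bound depend on $\lambda$.
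3. Theorem 3 gives one fixed POMDP in which (1) fails, and in which the failure begins exactly at the scale $h\asymp\sqrt\lambda$.

We know of no earlier estimate for partially observed states that is sharp jointly in $\lambda$ and $h$. Several of our tools come from elsewhere.

1. A state-blind decision maker in effect sends his actions through a deletion channel. Repeating each letter a random number of times to offset deletions is an idea of Mitzenmacher and Drinea (2006); see also Aghajan and Duman (2026). Those papers concern channel capacities.
2. The upper bound starts from the likelihood-ratio formula for derivatives (Glynn, 1990).
3. The lower bounds count collisions, as in the uniformity test of Goldreich and Ron (2000).
4. The example uses a race between two rare events, a standard device for probabilistic automata (Freivalds, 1981; Gimbert and Oualhadj, 2010).

## 2 POMDPs with stage duration

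A POMDP $G_1=(\Omega,A,S,f,g,P,p_1)$ consists of finite sets of states, actions and signals, a signal map $f:\Omega\to S$, a payoff $g:\Omega\times A\to[0,1]$, a transition law $P:\Omega\times A\to\Delta(\Omega)$, and an initial law $p_1$. At stage $j$ the state is $\omega_j$. The decision maker sees $f(\omega_j)$ and chooses $a_j$. He remembers his actions and signals but does not see payoffs.

By Kuhn's theorem, a strategy may be viewed as a lottery over pure strategies. Thus private randomization is allowed, and suprema may be taken over pure strategies.

**Definition 1** (Neyman, 2013; Novikov, 2026). For $h\in(0,1]$, the POMDP $G_h$ has transition law $hP(\cdot\mid\omega,a)+(1-h)\delta_\omega$. For $\lambda\in(0,1]$, its value is
$$V_\lambda(h)=\sup_\sigma\mathbb E^h_\sigma\sum_{j\ge1}\lambda h(1-\lambda h)^{j-1}g(\omega_j,a_j).\qquad\triangle$$

Equivalently, each stage is independently a *tick* with probability $h$. The state moves according to $P$ at ticks and stays put at other stages.

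**Definition 2.** Let $T_1<T_2<\cdots$ be the ticks, and put $\xi_k=\omega_{T_k}$ and $y_k=a_{T_k}$. The *trace of length $n$* is $(\xi_1,y_1,\dots,\xi_n,y_n)$. For $\beta\in(0,1]$, let
$$W_\beta(h)=\sup_\sigma\mathbb E^h_\sigma\sum_{k\ge1}\beta(1-\beta)^{k-1}g(\xi_k,y_k).\qquad\triangle$$

The next lemma reduces $V_\lambda$ to $W_\beta$. Its first part is a form of the mimicking argument of Novikov (2026).

**Lemma 1.** Put $\tilde h=h(1+\lambda-\lambda h)\in[h,2h]$ and $\beta_h=\lambda/(1+\lambda-\lambda h)$.

1. The function $W_\beta$ is nondecreasing. Hence $W_\beta(0):=\lim_{h\to0}W_\beta(h)$ exists.
2. We have $V_\lambda(h)=W_{\beta_h}(\tilde h)$.
3. We have $|V_\lambda(h)-W_{\beta_0}(\tilde h)|\le\lambda h$. Hence $V_\lambda(0)$ exists and equals $W_{\beta_0}(0)$.

*Proof.* 1. Let $h'<h$, and let $\sigma$ be a strategy in $G_{h'}$. In $G_h$, simulate $\sigma$ privately. Really play each simulated stage with probability $h'/h$. Otherwise skip it and tell $\sigma$ that the signal is unchanged. Simulated stages are independently ticks with probability $h'$, so the law of the trace is preserved.

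2. Stop the play at each stage with probability $\lambda h$, just after the choice of action. The discounted payoff is the expected payoff at the stopping stage. A stage carries a stop or a tick with probability $\tilde h$, and such a stage carries a stop with probability $\beta_h$.

3. Let $K$ and $K'$ be the first indices at which one sequence of independent uniform variables falls below $\beta_h$ and $\beta_0$, respectively. They are geometric with these parameters, and $\mathbb P(K\ne K')=1-\beta_0/\beta_h\le\lambda h$. Now use part 2. ∎

## 3 Main results

For $x\ge1$, define
$$\Phi_m(x,h)=\min\Big\{1,\;hx,\;h\sqrt{mx\log(e+x/m)}\Big\},\qquad \Psi_m(x,h)=\min\big\{1,\;hx,\;h\sqrt{mx}\big\}.$$
Both functions lie between $h$ and $hx$ and are nondecreasing in $x$ and $h$. Multiplying $x$ or $h$ by $s\ge1$ multiplies them by at most $s$.

**Theorem 1.** Let $G_1$ have at most $m$ actions, let $0<h'<h\le1$, and let $\sigma$ be a strategy in $G_h$. There is a strategy $\check\sigma$ in $G_{h'}$ such that, for every $n$, the laws of the two traces of length $n$ are within total variation distance $12\,\Phi_m(n,h)$. If $G_1$ is state-blind, they are within $26\,\Psi_m(n,h)$.

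Let $\mathcal E_m(\lambda,h)$ be the supremum of $|V_\lambda(h)-V_\lambda(0)|$ over all POMDPs with at most $m$ actions. Let $\mathcal E_m^{\rm blind}(\lambda,h)$ be the supremum over the state-blind ones.

**Theorem 2.** There are absolute constants $c,C>0$ such that, for all $m\ge2$ and all $\lambda,h\in(0,1]$,
$$c\,\Phi_m(1/\lambda,h)\le\mathcal E_m(\lambda,h)\le C\,\Phi_m(1/\lambda,h),$$
$$c\,\Psi_m(1/\lambda,h)\le\mathcal E^{\rm blind}_m(\lambda,h)\le C\,\Psi_m(1/\lambda,h).$$

**Example 1.** Fix $\varepsilon\in(0,1]$. Consider the state-blind POMDP with actions $a,b,c$, states $z_0,z_a,z_b,z_+,z_-$, and initial state $z_0$. The payoff is $1$ in $z_+$ and $0$ elsewhere. The states $z_+$ and $z_-$ are absorbing, and the other transitions are given by the table.

| | $a$ | $b$ | $c$ |
|---|---|---|---|
| $z_0$ | $z_a$ | $z_b$ | $z_0$ |
| $z_a$ | $z_-$ | $\varepsilon z_++(1-\varepsilon)z_0$ | $z_0$ |
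| $z_b$ | $\varepsilon z_++(1-\varepsilon)z_0$ | $z_-$ | $z_0$ |

We write $v=\varepsilon/(1+\varepsilon)$. $\triangle$

**Theorem 3.** In Example 1, the following hold.

1. We have $V(h)=1$ for every $h\in(0,1]$, whereas $\lim_{\lambda\to0}V_\lambda(0)=v$. Thus (1) fails, and the gap can be arbitrarily close to $1$.
2. Let $(\lambda_n,h_n)\to(0,0)$. Then $V_{\lambda_n}(h_n)\to v$ if and only if $h_n/\sqrt{\lambda_n}\to0$. If $h_n/\sqrt{\lambda_n}\to\infty$, then $V_{\lambda_n}(h_n)\to1$.

The following two corollaries are immediate from Theorems 2 and 3. In both, $(\lambda_n,h_n)\to(0,0)$.

**Corollary 1.** The difference $V_{\lambda_n}(h_n)-V_{\lambda_n}(0)$ tends to $0$ in every state-blind POMDP if and only if $h_n=o(\sqrt{\lambda_n})$.

**Corollary 2.** Fix $m\ge2$. The difference tends to $0$ uniformly over all POMDPs with at most $m$ actions if and only if $h_n=o\big(\sqrt{\lambda_n/\log(1/\lambda_n)}\big)$.

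## 4 Proof of Theorem 1

### 4.1 Construction of the strategy $\check\sigma$

The bounds are trivial for $h>1/2$, so assume $h\le1/2$. By convexity of total variation, we may assume that $\sigma$ is pure. Put
$$q=\frac{h-h'}{h(1-h')}\in(0,1).$$

**Definition 3.** The strategy $\check\sigma$ keeps a *virtual history* of $G_h$, which initially consists of the first signal. At each stage it plays the action that $\sigma$ prescribes after the virtual history. If the signal changes, it appends this action and the new signal. If the signal does not change, it appends them with probability $1-q$, and otherwise leaves the virtual history as it is. $\triangle$

The *date* $t_k$ of the $k$-th tick is the virtual stage during which it occurs. Call this tick *silent*, and write $I_k=1$, if $f(\xi_{k+1})=f(\xi_k)$. Otherwise write $I_k=0$. Set $t_0=I_0=0$, and let $\mathcal F_k$ be generated by $\xi_1$ and $(t_i,y_i,\xi_{i+1})_{i\le k}$.

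Consider the signal sequence that starts at $f(\xi_1)$, switches to $f(\xi_{i+1})$ at stage $t_i+1$ for each non-silent tick $i\le k$, and is otherwise constant. Let $w_k(j)$ be the action of $\sigma$ at stage $j$ against this sequence. The key fact is that **$w_k$ does not depend on the dates of silent ticks.**

For $\theta\in[0,h]$, define a law $\mathbb Q_\theta$ by drawing $\xi_1$ from $p_1$ and then, given $\mathcal F_k$, taking
$$t_{k+1}-t_k=\begin{cases}0&\text{with probability }\theta I_k,\\ d\ge1&\text{with probability }(1-\theta I_k)\,h(1-h)^{d-1},\end{cases}\tag{2}$$
followed by $y_{k+1}=w_k(t_{k+1})$ and $\xi_{k+2}\sim P(\xi_{k+1},y_{k+1})$.

The play of $\sigma$ in $G_h$, with $t_k=T_k$, has law $\mathbb Q_0$.

Under $\check\sigma$, from the start of any real stage, the probability that a tick occurs before the current virtual stage is left is
$$\frac{h'}{1-q(1-h')}=h.$$
After a silent tick, the virtual stage continues with probability $q$. After any other tick, it ends. Hence the play of $\check\sigma$ has law $\mathbb Q_{qh}$.

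### 4.2 Proof of Theorem 1 modulo technical lemmas

The two laws differ because two ticks can share a date. The trace contains no dates, so we may average over the dates of silent ticks. This makes such a coincidence hard to detect.

Fix $\theta\in(0,h)$, and write $\mathbb E$ for expectation under $\mathbb Q_\theta$. For $k\ge1$, let $J_k=\mathbf 1\{t_{k+1}=t_k\}$. We use two choices of a $\sigma$-field $\mathcal G_k$ with $\mathcal F_{k-1}\subset\mathcal G_k\subset\mathcal F_{k+2}$, and in each case we put
$$\gamma_k=\theta^{-1}\,\mathbb E(J_k\mid\mathcal G_k).$$

**Lemma 2.** Let $\mathcal G_k$ be obtained from $\mathcal F_{k+2}$ by erasing $t_k$ whenever $I_k=1$. For every $B>0$,
$$\mathbb E\big[\gamma_k\min(\gamma_k,B)\big]\le m+m\log^+(B/m)+2hmB.$$

**Lemma 3.** Let $G_1$ be state-blind, and let $\mathcal G_k$ be obtained from $\mathcal F_{k+2}$ by erasing $t_k$ and $t_{k+1}$. For every $B>0$,
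$$\mathbb E\big[\gamma_k\min(\gamma_k,B)\big]\le 8m+3hmB.$$

*Proof of Theorem 1 modulo technical lemmas.* Let $F$ be an event determined by the trace of length $n$, and let $\varphi(\theta)=\mathbb Q_\theta(F)$. We must bound $|\varphi(qh)-\varphi(0)|$.

By (2), the probability of a path up to tick $n$ depends on $\theta$ only through the factor $\prod_{k<n}\theta^{J_k}(1-\theta)^{I_k-J_k}$. Thus $\varphi$ is a polynomial, and
$$\varphi'(\theta)=\frac1{1-\theta}\sum_{k=1}^{n-1}\mathbb E\big[\mathbf 1_F\,(J_k/\theta-I_k)\big].\tag{3}$$
Each expectation is a difference of two numbers in $[0,1]$. Therefore
$$|\varphi(qh)-\varphi(0)|\le2hn.\tag{4}$$

To improve on this, let $M_k=\mathbb Q_\theta(F\mid\mathcal F_k)$ and $D_k=M_{k+2}-M_{k-1}$. Then $|D_k|\le1$. By orthogonality of martingale increments,
$$\sum_k\mathbb E D_k^2\le3\operatorname{Var}(\mathbf 1_F)\le1.$$
The erased dates enter neither the definition of $F$ nor the transition rule after tick $k+2$. Hence $D_k$ is $\mathcal G_k$-measurable. Since also $\mathbb E(J_k/\theta-I_k\mid\mathcal F_k)=0$, we get
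$$\mathbb E\big[\mathbf 1_F(J_k/\theta-I_k)\big]=\mathbb E\big[D_k(J_k/\theta-I_k)\big]=\mathbb E\big[D_k(\gamma_k-I_k)\big].$$

For $|D|\le1$ and $\gamma\ge0$, we have
$$|D|\gamma\le\frac B2D^2+\frac{\gamma\min(\gamma,B)}B.$$
For $\gamma\le B$ this follows from the AM–GM inequality, and for $\gamma>B$ it follows from $|D|\le1$. Apply it with $\gamma=\gamma_k$ and with $\gamma=I_k$. If $\Gamma$ denotes the bound in Lemma 2 or Lemma 3, then (3) gives
$$|\varphi'(\theta)|\le2\Big(B+\frac{n(\Gamma+1)}B\Big).\tag{5}$$

In the general case, take $L=\log(e+n/m)$ and $B=\sqrt{mnL}$, so that $\log^+(B/m)\le L$. If $hB\le1$, then $\Gamma\le4mL$, and (5) yields $|\varphi(qh)-\varphi(0)|\le12hB$. If $hB>1$, this bound is trivial.

In the state-blind case, take $B=\sqrt{mn}$. If $hB\le1$, then $\Gamma\le11m$, and we obtain the bound $26hB$ in the same way. Together with (4), this proves the theorem. ∎

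### 4.3 Proof of Lemma 2

Let $\nu$ be the number of integers $j$ with $t_{k-1}<j<t_k$ and $w_{k-1}(j)=y_k$. It is $\mathcal F_k$-measurable.

Take a path up to tick $k+2$ with $J_k=1$. Tick $k$ is then silent, and this is the only path with $J_k=1$ in its atom of $\mathcal G_k$. Moving $t_k$ to any of the $\nu$ dates above gives another path in the same atom. By (2), the move multiplies the probability by
$$\frac{(1-\theta)h}{\theta(1-h)}\ge\frac h\theta.$$
Hence $\gamma_k\le1/(h\nu)$ on $\{J_k=1\}$, with the convention $1/0=\infty$. Since $\mathbb E(J_k\mid\mathcal F_k)\le\theta$,
$$\mathbb E\big[\gamma_k\min(\gamma_k,B)\big]=\theta^{-1}\mathbb E\big[J_k\min(\gamma_k,B)\big]\le\mathbb E\min\Big(\frac1{h\nu},B\Big).$$

Condition on $\mathcal F_{k-1}$. Each possible date $t_k$ has probability at most $h$. Each value of $\nu$ arises from at most $m$ dates $t_k>t_{k-1}$, one for each action. Allowing also for $t_k=t_{k-1}$, we obtain
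$$\mathbb Q_\theta(\nu<x)\le h(1+m\lceil x\rceil)\le hmx+2hm\qquad(x>0).$$
Consequently,
$$\mathbb E\min\Big(\frac1{h\nu},B\Big)\le\int_0^B\big(\min(1,m/s)+2hm\big)\,ds\le m+m\log^+(B/m)+2hmB.\qquad∎$$

### 4.4 Proof of Lemma 3

All ticks are now silent, and all the $w_k$ equal one sequence $w$. On $\{J_k=1\}$ we have $y_k=y_{k+1}$. Let $\nu$ be the number of integers $j$ with $t_{k-1}<j<t_{k+2}$ and $w(j)=y_k$.

The corresponding atom of $\mathcal G_k$ contains $\binom\nu2$ paths with $t_{k-1}<t_k<t_{k+1}<t_{k+2}$. By (2), they all have the same probability. The atom contains at most $\nu+2$ paths with $t_k=t_{k+1}$. Relative to the former paths, each zero gap contributes a factor of at most $\theta(1-h)/(h(1-\theta))\le\theta/h\le1$. Thus, if $J_k=1$ and $\nu\ge2$,
$$\gamma_k\le\frac{\nu+2}{h\binom\nu2}\le\frac8{h\nu}.$$
It follows that $\min(\gamma_k,B)\le(8/h+B)/\nu$ whenever $J_k=1$ and $\nu\ge1$.

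Since $\mathbb Q_\theta(J_k=1)=\theta$, the quantity to be bounded equals $\mathbb E[\min(\gamma_k,B)\mid J_k=1]$. Condition also on $\mathcal F_{k-1}$, and consider the gaps $t_k-t_{k-1}$ and $t_{k+2}-t_{k+1}$. The probability that at least one of them is zero is at most $2h$. Each pair of positive gaps with sum $s$ has probability at most $h^2(1-h)^{s-2}$.

Fix $s$, and let $t_k$ run over the dates strictly between $t_{k-1}$ and $t_{k-1}+s$. The sum of $1/\nu$ over these dates is the number of distinct actions that $w$ uses there, which is at most $m$. Hence the expectation is at most
$$2hB+\sum_{s\ge2}h^2(1-h)^{s-2}\,m\Big(\frac8h+B\Big)\le8m+3hmB.\qquad∎$$

## 5 Proof of Theorem 2

### 5.1 Proof of Theorem 2 modulo technical lemmas

For the lower bounds, we build a bet that no strategy can make favorable in continuous time, but that is slightly favorable when $h>0$.

**Definition 4.** A *test* is a POMDP without payoffs that stops after a bounded random number $N\ge1$ of ticks and then produces a real *score* $Z$. The decision to stop and the score are functions of the trace so far. In the *repeated test*, the tick that ends one round draws an independent initial state for the next round.

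Let $H\ge2$ and $B\ge1$. A test is *$(H,B)$-sensitive* if $N\le3H$, $|Z|\le B$, and the following hold.

- (a) $\limsup_{h\to0}\sup_\sigma\mathbb E^h_\sigma Z\le0$.
- (b) For every $h\le1/B$, some strategy in the repeated test with stage duration $h$ makes the pairs $(N,Z)$ of successive rounds i.i.d., with
$$\mathbb EN\le4,\qquad\operatorname{Var}Z\le\frac{B^2}H,\qquad\mathbb EZ\ge\frac{hB^2}{32H}.\qquad\triangle$$

**Lemma 4.** From an $(H,B)$-sensitive test one can construct a POMDP with the same actions and signals such that, for all $h\in(0,1]$,
$$W_{1/H}(h)-W_{1/H}(0)\ge2^{-22}\min\{1,hB\}.$$

**Lemma 5.** If $2\le m\le H$, there is a state-blind $(H,\sqrt{mH})$-sensitive test with $m$ actions.

**Lemma 6.** Let $m\ge2$, $H\ge64m$ and $\ell=\lfloor\log_{64}(H/m)\rfloor$. There is an $(H,2\sqrt{mH\ell})$-sensitive test with $m$ actions.

*Proof of Theorem 2 modulo technical lemmas.* Put $H=1/\beta_0=1+1/\lambda$. Then $H\ge2$ and $1/\lambda\le H\le2/\lambda$.

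*Upper bounds.* We have $\Phi_m(n,\tilde h)\le(1+n/H)\Phi_m(H,\tilde h)$. Sum the bound of Theorem 1 with the weights $\beta_0(1-\beta_0)^{n-1}$, and let $h'\to0$. This gives
$$0\le W_{\beta_0}(\tilde h)-W_{\beta_0}(0)\le24\,\Phi_m(H,\tilde h)\le96\,\Phi_m(1/\lambda,h).$$
Lemma 1 adds an error of at most $\lambda h\le\Phi_m(1/\lambda,h)$. The same argument applies to $\Psi_m$ in the state-blind case.

*Lower bounds.* Apply Lemmas 4 and 5 with $\min\{m,\lfloor H\rfloor\}$ actions. We obtain a state-blind POMDP with
$$W_{\beta_0}(h)-W_{\beta_0}(0)\ge c_1\Psi_m(H,h),\tag{6}$$
where $c_1>0$ is absolute. After decreasing $c_1$, we also obtain a POMDP satisfying (6) with $\Phi_m$ in place of $\Psi_m$. Indeed, if $H<64m$, then $\Phi_m(H,h)\le\sqrt5\,\Psi_m(H,h)$. If $H\ge64m$, use Lemmas 4 and 6 and the inequality $\log(e+H/m)\le10\ell$.

By Lemma 1, $V_\lambda(h)-V_\lambda(0)$ is at least the left side of (6) minus $\lambda h$. Since $\Phi_m\ge\Psi_m\ge h$, both lower bounds follow when $\lambda\le c_1/2$.

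For $\lambda>c_1/2$, take a state-blind chain that moves from an initial state with payoff $1$ to an absorbing state with payoff $0$. There,
$$V_\lambda(h)-V_\lambda(0)=\beta_h-\beta_0\ge\frac{\lambda^2h}4\ge\frac{\lambda^3}4\,\Phi_m(1/\lambda,h),$$
which suffices for both bounds. ∎

### 5.2 Proof of Lemma 4

Let $n_0=\lceil4H\rceil$. Run the repeated test. Let the hidden state also store the trace of the current round, the number of ticks so far (capped at $n_0$), and a total $\Sigma$, initially $0$.

A round is *counted* if, at its start, fewer than $H$ ticks have occurred and $|\Sigma|\le B$. This status is stored too. When a counted round ends, its score is added to $\Sigma$. At most $\lceil H\rceil$ rounds are counted, and they all end by tick $n_0$. Thus the state space is finite, and $|\Sigma|\le2B$ throughout.

The stage payoff is $1/2$ until $n_0$ ticks have occurred, and $1/2+\Sigma/(4B)$ afterwards. If $\Sigma_\infty$ is the final total, the payoff of a strategy in the sense of $W_{1/H}$ is
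$$\frac12+(1-1/H)^{n_0}\,\frac{\mathbb E\Sigma_\infty}{4B},\qquad\text{where }(1-1/H)^{n_0}\ge4^{-5}.$$

Given the earlier rounds, any strategy induces a strategy in the next round. By (a), we therefore have $W_{1/H}(0)\le1/2$.

Now let $h\le1/B$ and use the strategy from (b). Put $\mu=\mathbb EZ$ and $r=\min\{H/16,B/(2\mu)\}$. Consider the first $\lfloor r\rfloor$ rounds.

- By Markov's inequality, they take $H$ ticks or more with probability at most $1/4$.
- The partial sums of their scores have means in $[0,B/2]$. By Kolmogorov's inequality, some partial sum deviates from its mean by more than $B/2$ with probability at most $4r/H\le1/4$.

So with probability at least $1/2$, the first $\lfloor r\rfloor+1$ rounds are counted. Whether a round is counted depends only on the pairs $(N,Z)$ of earlier rounds. Wald's identity gives $\mathbb E\Sigma_\infty\ge\mu r/2$.

By (b), $\mu r/B\ge hB/512$. Hence $W_{1/H}(h)\ge1/2+2^{-22}hB$. The case $h>1/B$ follows by monotonicity. ∎

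### 5.3 Proof of Lemma 5

We begin with a computation that is also used for Lemma 6. Let $h<1$ and $\alpha=mh/(1-h)$. For a sequence $w$ of actions, put
$$u_w(j)=\alpha\cdot\#\{i<j:w(i)=w(j)\}.$$
Since $\mathbb P(T_1=i,T_2=j)=h^2(1-h)^{j-2}$ for $i<j$, we have
$$m\,\mathbb P\big(T_2=j,\ w(T_1)=w(T_2)\big)=\mathbb P(T_1=j)\,u_w(j).\tag{7}$$

The function $u_w$ takes each value at most $m$ times, and $\mathbb P(T_1=j)$ decreases in $j$. Therefore
$$u_w(T_1)\ \text{ stochastically dominates }\ U_h:=\alpha\lfloor(T_1-1)/m\rfloor.\tag{8}$$
The two variables are equal for the *cyclic* sequence, which plays the $m$ actions in turn. Summing geometric series gives, for $u\ge0$,
$$\mathbb P(U_h>u)=(1-h)^{m(\lfloor u/\alpha\rfloor+1)},\qquad\mathbb EU_h=\frac m{\sum_{i=0}^{m-1}(1-h)^{-i}}\le\frac1{1+mh/4}.\tag{9}$$
The inequality uses $(1-h)^{-i}\ge1+ih$ and $m\ge2$. As $h\to0$, we have $\mathbb EU_h\to1$, and $U_h$ converges in law to an exponential variable $U_0$ with mean $1$.

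The test lasts two ticks, and its score is
$$Z=1-m\,\mathbf 1\{y_1=y_2\}.$$
Then $|Z|\le m\le B:=\sqrt{mH}$. By (7) and (8), every pure strategy satisfies $\mathbb EZ\le1-\mathbb EU_h$. This proves (a).

For (b), play cyclically forever. In each round, the two actions coincide exactly when the gap between the two ticks is divisible by $m$. Hence the scores are i.i.d. For $h\le1/B$ we have $mh\le1$, so (7) and (9) give
$$\mathbb EZ=1-\mathbb EU_h\ge\frac{mh}5,\qquad\operatorname{Var}Z\le m^2\,\mathbb P(y_1=y_2)=m\,\mathbb EU_h\le m.$$
Since $B^2/H=m$, this proves (b). ∎

### 5.4 Proof of Lemma 6

This test lets the decision maker choose his stake after seeing when the signal changed. Put $B=2\sqrt{mH\ell}$, $b_0=0$, and $b_r=8+\dots+8^r$. For $u\ge0$, let
$$\psi(u)=\max_{0\le r\le\ell}(r-b_ru)=\sum_{i=1}^\ell(1-8^iu)^+.$$
This function is bounded, continuous and nonincreasing. The maximum is attained at $r(u)=\#\{1\le i\le\ell:u<8^{-i}\}$.

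**The test.** Fix an action $a^*$.

1. A hidden *type*, $1$ or $2$, is drawn with equal probabilities. The signal is "wait" until the first tick for type $1$, and until the second tick for type $2$.
2. The signal then displays a counter $r$, initially $0$. At each further tick, $r$ increases by one if the action is $a^*$ and $r<\ell$. Otherwise the test stops.
3. Let $Y=r$ for type $1$, and $Y=-mb_r\mathbf 1\{y_1=y_2\}$ for type $2$. The score is $Z=Y-\frac12\mathbb E\psi(U_0)$.

We have $N\le\ell+3\le3H$. Since $\mathbb E\psi(U_0)\le\sum_i8^{-i}\le1$ and $8^\ell\le\sqrt{H/m}$, we also have
$$|Z|\le mb_\ell+1\le2m\,8^\ell\le B.$$

**Condition (a).** A pure strategy plays a fixed sequence $w$ while it waits. Given the stage $j$ at which waiting ends, the final counter is independent of the type and of $T_1$. By (7) and (8),
$$\mathbb EY=\frac12\sum_j\mathbb P(T_1=j)\,\mathbb E\big[r-b_ru_w(j)\mid j\big]\le\frac12\mathbb E\psi(u_w(T_1))\le\frac12\mathbb E\psi(U_h).\tag{10}$$
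Letting $h\to0$ proves (a).

**Condition (b).** Let $h\le1/B$. Then
$$2h\le\alpha\le2mh\le\sqrt{m/H}\le8^{-\ell}.$$
In each round, restart the cyclic sequence $w$. If waiting ends at the $j$-th stage of the round, play $a^*$ until the counter shows $r(u_w(j))$, and then play another action. The rounds are i.i.d., and equality holds in (10).

*The mean.* Fix $x=8^{-i}$ with $1\le i\le\ell$, so that $\alpha\le x\le1/8$. For $u\in[0,x]$, put $\bar u=\alpha(\lfloor u/\alpha\rfloor+1)$. Then $\bar u\le2x\le1/4$. By (9),
$$\mathbb P(U_h>u)\le e^{-(1-h)\bar u}\le e^{-\bar u}+h\bar u\le e^{-u}-\frac34(\bar u-u)+\frac\alpha8.$$
The function $\bar u-u$ decreases linearly from $\alpha$ to $0$ on each period, so its average over $[0,x]$ is at least $\alpha/2$. Hence
$$\mathbb E(1-U_h/x)^+-\mathbb E(1-U_0/x)^+=\frac1x\int_0^x\big(e^{-u}-\mathbb P(U_h>u)\big)\,du\ge\frac\alpha4.$$
Summing over $i$ gives
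$$\mathbb EZ\ge\frac{\ell\alpha}8\ge\frac{mh\ell}8=\frac{hB^2}{32H}.$$

*The length and the variance.* For $x\ge\alpha$, we have $\mathbb P(U_h<x)\le hm\lceil x/\alpha\rceil\le2x$. Thus $\mathbb P(r\ge i)\le2\cdot8^{-i}$ for type $1$. The same holds for type $2$, because $T_2>T_1$ and $r(u_w(j))$ is nonincreasing in $j$. Therefore $\mathbb EN\le3+\mathbb Er\le4$.

By (7), for $1\le i\le\ell$,
$$\mathbb P(r\ge i,\ y_1=y_2\mid\text{type }2)=\frac1m\mathbb E\big[U_h\mathbf 1\{U_h<8^{-i}\}\big]\le\frac{2\cdot64^{-i}}m.$$
Since $b_i\le\frac87\,8^i$, we conclude that
$$\operatorname{Var}Z\le\mathbb EY^2\le\sum_{i\ge1}i^28^{-i}+m\sum_{i=1}^\ell b_i^2\,64^{-i}\le1+2m\ell\le\frac{B^2}H.\qquad∎$$

## 6 Proof of Theorem 3

### 6.1 The continuous-time value

Let $h\le1/2$, and fix a sequence of actions. Let $e_j$ be $1$, $-1$ or $0$ according as the $j$-th action is $a$, $b$ or $c$. Put
$$p_j=\mathbb P(\omega_j=z_0),\qquad x_j=\mathbb P(\omega_j=z_a)-\mathbb P(\omega_j=z_b),\qquad d_j=\frac{\mathbb P(\omega_j=z_+)}\varepsilon-\mathbb P(\omega_j=z_-).$$
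The transition table gives
$$p_{j+1}\ge(1-h)p_j>0,\qquad x_{j+1}=(1-h)x_j+he_jp_j,\qquad d_{j+1}=d_j-he_jx_j.$$
Consider the potential $\pi_j=d_j+x_j^2/(2p_j)$. We have $\pi_1=0$ and
$$\pi_{j+1}-\pi_j\le-he_jx_j+\frac{((1-h)x_j+he_jp_j)^2}{2(1-h)p_j}-\frac{x_j^2}{2p_j}=-\frac{hx_j^2}{2p_j}+\frac{h^2e_j^2p_j}{2(1-h)}\le h^2.$$
Thus $d_j\le jh^2$. Since $\mathbb P(\omega_j=z_-)\le1-\mathbb P(\omega_j=z_+)$, this gives $\mathbb P(\omega_j=z_+)\le v(1+jh^2)$. Hence $V_\lambda(h)\le v(1+h/\lambda)$, and so $V_\lambda(0)\le v$.

Conversely, play $a$ or $b$ with equal probabilities, independently at each stage. The law of the trace then does not depend on $h$, and the state is absorbed in $z_+$ with probability $v$. By Lemma 1,
$$\lim_{\lambda\to0}V_\lambda(0)=v.\tag{11}$$

### 6.2 A periodic strategy

An action that is played for a single stage cannot be applied twice. To exploit this, repeat the block $a^kb^kc^R$ forever. Put $\eta=(1-h)^R$, and assume $kh\le1/8$ and $\eta\le1/4$.

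Let $\rho_i$ be the probability that block $i$ starts in $\{z_a,z_b\}$, given that there has been no absorption. To end a block in this set, the play must either start there or have a tick during $a^kb^k$, and it must have no tick during $c^R$. Absorption within a block has probability at most $2kh\le1/4$. Hence
$$\rho_{i+1}\le\tfrac43\eta(\rho_i+2kh).$$
Since $\rho_1=0$, induction gives $\rho_i\le4kh\eta\le kh$.

From $z_0$, exactly one tick during $a^k$ and one during $b^k$ lead to $z_+$ with probability $\varepsilon$. To reach $z_-$ from $z_0$, there must be two ticks during $a^k$ or two during $b^k$. So, given no earlier absorption, a block leads to $z_+$ with probability at least $q_+$ and to $z_-$ with probability at most $q_-$, where
$$q_+=\varepsilon k^2h^2(1-3kh),\qquad q_-=h^2(k^2-k+8k^2\eta).$$

View discounting as independent stopping, as in Lemma 1. A block contains a stop with probability at most $q_0=\lambda h(2k+R)$. Suppose $q_0<1$. Call a block a success if it reaches $z_+$ and contains no stop. Call it a failure if it reaches $z_-$ or contains a stop.

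Until one of these occurs, each block is a success with probability at least $q_+(1-q_0)$ and a failure with probability at most $q_-+q_0$. The payoff is at least the probability that a success comes first. Therefore
$$V_\lambda(h)\ge\frac{q_+(1-q_0)}{q_++q_-+q_0}.\tag{12}$$

### 6.3 End of the proof

Fix $h\le1/8$ and take $k=1$. Letting first $\lambda\to0$ and then $R\to\infty$ in (12) gives $V(h)=1$. This extends to all $h$, because $V$ is nondecreasing (Novikov, 2026, Corollary 2). Together with (11), this proves part 1.

If $h_n/\sqrt{\lambda_n}\to0$, then Theorem 2 and (11) give $V_{\lambda_n}(h_n)\to v$.

Otherwise, pass to a subsequence along which $h_n^2/\lambda_n\to\kappa\in(0,\infty]$. Fix $k$ and $s\ge2$, and take $R=\lceil s/h_n\rceil$. Then $\eta\le e^{-s}$, and (12) gives
$$\liminf_nV_{\lambda_n}(h_n)\ge\frac{\varepsilon k^2}{(1+\varepsilon)k^2-k+8k^2e^{-s}+s/\kappa}.$$
With $s=2\log k$ and $k$ large, the right side is strictly greater than $v$. If $\kappa=\infty$, take instead $k=1$ and let $s\to\infty$; the right side then tends to $1$. This proves part 2. ∎

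## 7 Concluding remarks

### 7.1 Fully observed state

If the state is observed, then $V_\lambda(h)=V_{\beta_h}(1)$ (Sorin and Vigeral, 2016, Proposition 5.2). The coupling in Lemma 1 then gives $|V_\lambda(h)-V_\lambda(0)|\le\lambda h$. The growth of the error as $\lambda\to0$ is therefore caused by partial observation.

### 7.2 Sharpness of Theorem 1

Let $m\ge2$ and $n\ge9$, and take $H=(n-1)/4$ in the constructions behind (6). The final total $\Sigma_\infty$ is then a function of $\xi_n$. Hence some strategy in $G_h$ has a trace of length $n$ that, for all small $h'$, is at distance at least $c\,\Phi_m(n,h)$ from the trace of every strategy in $G_{h'}$, where $c>0$ is absolute. The same holds with $\Psi_m$ in the state-blind case. So no other mimicking strategy improves the bounds of Theorem 1, uniformly in $h'$, by more than a constant factor.

### 7.3 A fixed POMDP with signals

Consider convergence of $V_\lambda(h)-V_\lambda(0)$ to $0$ in each fixed POMDP with signals, as $\lambda,h\to0$. The condition $h=o(\sqrt{\lambda/\log(1/\lambda)})$ is sufficient by Theorem 2, and $h=o(\sqrt\lambda)$ is necessary by Theorem 3. The critical exponent is thus $1/2$. The POMDP obtained from Lemma 6 grows as $\lambda\to0$, and we do not know whether the logarithm is needed for any single POMDP.
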